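# Perfectly Balanced Partitioning at Polylogarithmic Granularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give approximation algorithms for graph partitioning that balance the load exactly. Graphs are assumed to have polynomially bounded integer weights and costs. Unless P = NP, no finite ratio is achievable for a partition into $k$ equal parts. Known algorithms therefore relax the balance. We relax the granularity instead, by a factor $g$ that is at least a fixed power of $\log n$.

First, we compute a partition into $k$ parts of exactly equal weight whose total cut cost is within $O(\log^5 n)$ of the best partition into $gk$ equal parts, provided the latter exists. Second, if a partition into $k$ equal parts exists, we compute a cyclic schedule of $g$ partitions, each within $O(\log^5 n)$ of the best one, in which all processors have exactly the same total load.

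Both results rest on a theorem about bin packing. Integer items that fit into $gk$ bins of capacity $C$ can be packed in pseudo-polynomial time into $k$ bins of capacity $gC$, once $g$ exceeds a fixed power of $\log C$. This solves, for polylogarithmic $g$, the $g$-copied scheduling problem of Räcke and Stotz. We also prove that this problem is NP-hard for every constant $g$, and that $g$ must grow as a power of the logarithm under the Exponential Time Hypothesis.

**Keywords and phrases** graph partitioning, bin packing, scheduling, Steinitz lemma

## 1 Introduction

A parallel application can be described by a graph whose vertex weights measure work and whose edge costs measure communication. Running it on $k$ identical processors leads to Min-Sum $k$-Partitioning: split the vertices into $k$ parts of equal weight and minimize the cost of the cut edges.

For unbounded $k$, the known guarantees on general graphs give up equal weights. Even et al. [4] approximate the cost within $O(\log n)$ and Krauthgamer et al. [10] within $O(\sqrt{\log n\log k})$, with parts that may be twice too heavy. Andreev and Räcke [1] reduced the overload to $1+\varepsilon$ for fixed $\varepsilon>0$, and Feldmann and Foschini [6] achieved this with ratio $O(\log n)$. Räcke and Stotz [13] obtained overload $1+\varepsilon$ for the min-max objective.

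The obstacle to exact balance is arithmetic. Even a zero-cost solution must group the connected components into sets of equal weight, which is strongly NP-hard. This excludes every finite ratio [1], and it also excludes running time polynomial in $1/\varepsilon$ [5]. In practice, perfect balance is pursued with heuristics [16].

The underlying packing problem behaves similarly. The exact algorithms in [7, 15] take time at least exponential in the number of distinct item weights. Rounding the configuration LP wastes logarithmically many bins [9], and a recent preprint [11] shows that constant additive waste is NP-hard to achieve.

In their study of hierarchical networks, Räcke and Stotz [13] encountered a relaxation of parallel machine scheduling (PMS) that wastes nothing. Let $I$ be an instance with $m$ machines and deadline $d$. Its *$g$-copied instance* has the same machines, $g$ copies of every task, and deadline $gd$. The *$\alpha$-copy problem* asks for a proof that $I$ is infeasible or for a schedule of the $g$-copied instance for some $g\le\alpha$. The case $\alpha=m$ is trivial, since every machine can take one copy of every task. They suspected that the problem is hard for constant $\alpha$ and left its complexity open.

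### 1.1 Our Contribution

We show that polylogarithmically many copies remove the arithmetic obstacle. This remains true when the tasks must first be cut out of a graph at low cost. Below, $c_0$ is a sufficiently large constant, and graphs have polynomially bounded integer weights and costs.

▶ **Theorem 1.** *Let $g\ge c_0\log^{33}n$ be an integer, and suppose $G$ has a $(gk,1)$-balanced partition. Then a $(k,1)$-balanced partition of cost $O(\log^5 n)\cdot\mathsf{OPT}(gk,G)$ can be computed in polynomial time.*

For comparison, greedily packing pieces of weight at most $w(V)/(gk)$ only guarantees overload $1+1/g$. We know of no earlier guarantee that achieves exact balance against such a benchmark.

If the assignment may change between the rounds of an iterative computation, we can compare with the optimum for the same $k$.

▶ **Theorem 2.** *Let $g\ge c_0\log^{33}n$ be an integer, and suppose $G$ has a $(k,1)$-balanced partition. In time polynomial in $n$ and $g$, one can compute $g$ assignments of $V$ to $k$ processors such that the average load of every processor is exactly $w(V)/k$. Each assignment is $(k,2)$-balanced and costs $O(\log^5 n)\cdot\mathsf{OPT}(k,G)$.*

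The obvious schedule of this kind rotates the parts of one partition and has period $k$. Both theorems come from a rounding procedure for the configuration LP, which also gives the following.

▶ **Theorem 3.** *Let $g\ge c_0\log^{17}(2C)$ be an integer. Items with positive integer weights that fit into $gk$ bins of capacity $C$ can be packed into $k$ bins of capacity $gC$ in time polynomial in $g$, $k$ and $C$. In particular, for integer task lengths, the $\alpha$-copy problem with $\alpha=\lceil c_0\log^{17}(2d)\rceil$ is solvable in pseudo-polynomial time.*

Directly rounding a basic LP solution would require $g$ to be about the number of distinct weights. Our last theorem confirms the suspicion in [13] and shows that a power of the logarithm is needed.

▶ **Theorem 4.** *For every constant $\alpha$, the $\alpha$-copy problem is NP-hard even with unary input. Under the Exponential Time Hypothesis (ETH), it has no polynomial-time algorithm for $\alpha=(\log s)^{1/3-\varepsilon}$, where $s$ is the unary input size and $0<\varepsilon<1/3$ is fixed.*

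*Likewise, the threshold on $g$ in Theorems 1 and 2 cannot be lowered to a constant unless P = NP, or to $(\log n)^{1/3-\varepsilon}$ under ETH. This holds for unit weights and every finite approximation ratio.*

We have not optimized the exponents, and the gap between the upper and lower bounds is large. Our graph results concern the min-sum objective. The min-max and hierarchical versions remain open.

The algorithms start from the fact that any $O(\log C)$ items contain two disjoint subsets of equal weight, an observation used for integer cones by Eisenbrand and Shmonin [2]. We use it to encode all weights as vectors of polylogarithmic dimension. It also yields many small *switches*, each of which can correct one coordinate by one unit. The Steinitz lemma, used in integer programming in [3], splits the items almost evenly, and the switches cancel the remaining error. In this respect they resemble the absorbers of [14]. The main difficulty is that the switches must be available in the bins that need them.

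### 1.2 Basic Notation

The input graph $G=(V,E)$ has $n\ge2$ vertices, positive integer vertex weights $w$ and nonnegative integer edge costs $c$, all bounded by a fixed polynomial in $n$. For the weights this is a real restriction, since rounding them would destroy exactness.

We write $w(S)$ for the weight of a set $S$ and $c(S)$ for the cost of the edges leaving it. The cost of a partition $\{P_i\}_i$ is $\sum_i c(P_i)$. It is *$(k,\nu)$-balanced* if it has at most $k$ parts, each of weight at most $\nu\, w(V)/k$. The minimum cost of a $(k,1)$-balanced partition is $\mathsf{OPT}(k,G)$. Logarithms are binary.

A *$C$-configuration* is a vector $v\in\mathbb N^C$ with $\sum_a a\,v_a=C$, so it describes an exactly full bin. Suppose there are $n_a$ items of weight $a$. A *fractional $C$-packing* assigns numbers $x_v\ge0$ to the configurations such that $\sum_v x_vv_a\le n_a$ for all $a$. Its *value* is $\sum_v x_v$.

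Dual separation for this LP is a knapsack problem. An optimal solution can therefore be computed in time polynomial in $C$ and the number of items, with no more nonzero variables than there are distinct weights.

We use the following form of the Steinitz lemma.

▶ **Lemma 5** ([8], see also [3]). *Rational vectors $x_1,\dots,x_N\in[-\rho,\rho]^D$ with sum $x$ can be reordered in polynomial time so that $\|x_1+\dots+x_t-\frac tNx\|_\infty\le2D\rho$ for all $t$.*

## 2 Exact Bin Packing

In this section we round fractional packings without any error in the weights. We first divide an integral packing of many copies of the items into a few *levels*, each rich in switches. We then cut exact sets out of one level. Finally we return from the copies to the original items.

Copies of items are called *elements*. A *switch* of *value* $\beta\ge1$ is a pair $(P,P')$ of disjoint sets of elements with $w(P)-w(P')=\beta$. Its *length* is $|P|+|P'|$. For example, $(\{e\},\emptyset)$ is a switch of value $w(e)$. Switches are *disjoint* if they share no element.

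Throughout, $L\ge4$ is an integer, which will be logarithmic in the size of the instance.

### 2.1 Classification of Bins

In this subsection all weights lie in $\{1,\dots,C\}$, and both $C$ and the number of elements are at most $2^{L/4}$. Since $2^L>LC+1$, any $L$ elements contain two distinct subsets of equal weight. Removing their intersection makes them disjoint.

▶ **Lemma 6.** *Every sequence of $N\ge1$ distinct elements contains an element $e$ with at least $N/L^2$ disjoint switches of value $w(e)$ and length at most $L$ that use only $e$ and later elements.*

**Proof.** Suppose not. For each $e$, fix a maximal disjoint family of such switches that includes $(\{e\},\emptyset)$, and let $H(e)$ be the set of elements it uses. Then $|H(e)|<N/L$.

For $j=1,\dots,L$, let $e_j$ be the first element outside $H(e_1)\cup\dots\cup H(e_{j-1})$. These elements exist and appear in this order. They contain disjoint nonempty sets $A,A'$ of equal weight. Let $e_i$ be the earliest element of $A\cup A'$, say $e_i\in A$. Then $(A',A\setminus\{e_i\})$ is a switch of value $w(e_i)$ made of later elements outside $H(e_i)$. This contradicts maximality. ◀

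Now let the elements be partitioned into *groups*. In Section 2.3 a group consists of the copies of one item. In Section 3 it consists of pieces of one partition of the graph.

Let $U$ be a set of elements. A group $X$ *offers* $\gamma$ with *strength* $s$ if $\gamma$ is the weight of an element of $X\cap U$, and $X\cap U$ contains $s$ disjoint switches of value $\gamma$ and length at most $L$.

A *team* of strength $s$ for $\beta$ consists of at most $L$ distinct groups, a value $\gamma_i$ offered with strength $s$ by each, and signs such that $\beta=\sum_i\pm\gamma_i$. By combining one switch from each group, reversed where the sign is negative, a team yields $s$ disjoint switches of value $\beta$ and length at most $L^2$.

A *certificate* for $\beta$ in $U$ consists of $t$ teams for $\beta$ of a common strength $s$, no two of which share a group. Its *power* is $st$.

▶ **Lemma 7.** *There is a polynomial-time procedure that, given $U$ and $\beta$, returns a certificate whose power $p_U(\beta)$ has the following property. If $e_1,\dots,e_N$ are distinct elements, $N\ge1$, and $U_i\supseteq\{e_i,\dots,e_N\}$ for all $i$, then $p_{U_i}(w(e_i))\ge N/L^7$ for some $i$.*

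**Proof.** For every group $X$ and every weight $\gamma$ occurring in $X\cap U$, compute a maximal family of disjoint switches in $X\cap U$ of value $\gamma$ and length at most $L$. Then, for every $s$, compute a maximal family of group-disjoint teams for $\beta$, using only pairs $(X,\gamma)$ whose family has at least $s$ members. Return the certificate of largest power.

Each additional switch or team is found by a subset-sum dynamic program with partial sums in $[-LC,LC]$. A maximal family of disjoint nonempty sets of size at most $L$ has at least $1/L$ times the maximum cardinality.

Classify the groups dyadically by how many of the $e_i$ they contain. There are at most $L/2$ classes. So for some $r$ there are $t\ge N/(2^rL)$ groups that each contain at least $2^r$ of the $e_i$.

In each such group $X$, apply Lemma 6 to its subsequence to obtain an element $e_X$. Put $s=\lceil2^r/L^3\rceil$. Whenever $e_i$ is not later than $e_X$, the procedure on $U_i$ finds at least $s$ switches for the pair $(X,w(e_X))$.

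Apply Lemma 6 again, to the subsequence of the $t$ elements $e_X$. It gives an element $e_i$ with at least $t/L^2$ disjoint switches. These are group-disjoint teams of strength $s$ for $w(e_i)$, and all are available to the procedure on $U_i$. The procedure therefore finds at least $t/L^3$ teams, which gives power at least $2^rt/L^6\ge N/L^7$. ◀

A *model* of a set $U$ consists of a set $B$ of at most $L^2$ *coordinates* and a map $\varphi:U\to\{-1,0,1\}^B$. Each coordinate $b$ has a positive integer weight $w(b)$ and a *scale* $u_b\ge1$. For $y\in\mathbb R^B$ put $w(y)=\sum_by_bw(b)$. We require $w(\varphi(e))=w(e)$ for all $e\in U$, and we write $\varphi(S)=\sum_{e\in S}\varphi(e)$. A vector $v\in\mathbb Z^B$ is *light* if $|v_b|\le u_b$ for all $b$.

▶ **Lemma 8.** *Let the elements be partitioned into groups and, independently, into bins of weight exactly $C$. In polynomial time, the bins can be partitioned into at most $L/2$ levels. For each level, with $M$ bins and element set $U$, we obtain a model of $U$ such that*

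*(a) $\varphi(S)$ is light for every bin $S$ of the level, and*

*(b) for every coordinate $b$ we have a certificate for $w(b)$ in $U$ of power at least $u_bM/(2L^8)$.*

**Proof.** Let $M_0$ be the number of bins and put $\theta=M_0/L^8$. We remove bins one at a time, and $U$ always denotes the union of the remaining bins. As long as some bin contains, for some integer $r\ge0$, at least $2^r$ elements $e$ with $p_U(w(e))<2^r\theta$, remove this bin and call $2^r$ of these elements *$r$-witnesses*.

Apply Lemma 7 to the $r$-witnesses in order of removal. It shows that there are fewer than $2^r\theta L^7$ of them. Hence fewer than $M_0/L$ bins are removed for each $r$. A bin has at most $C$ elements, so at most $L/2$ values of $r$ occur. More than half of the bins therefore survive, and they form a level. Repeating the process on the removed bins gives at most $\log M_0+1\le L/2$ levels.

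Consider the final set $U$ of a level. By the case $r=0$, every $e\in U$ has $p_U(w(e))\ge\theta$. For $1\le r<L$, let $Q_r$ contain the elements with
$$2^{r-1}\theta\le p_U(w(e))<2^r\theta,$$
and let $Q_L$ contain the rest. Every surviving bin has at most $2^r$ elements in $Q_r$.

Choose a maximal set $B_r\subseteq Q_r$ whose subsets all have different weights. Then $|B_r|<L$. By maximality, the weight of every $e\in Q_r$ is a combination of the weights in $B_r$ with coefficients in $\{-1,0,1\}$. Let $B=\bigcup_rB_r$, let $\varphi(e)$ be this coefficient vector, and set $u_b=2^r$ for $b\in B_r$.

Only elements of $Q_r$ contribute to the coordinates in $B_r$, which proves (a). For $b\in B_r$ we have $p_U(w(b))\ge2^{r-1}\theta\ge u_bM/(2L^8)$, which proves (b). ◀

### 2.2 Cutting Exact Sets

Put $g_*=2^{13}L^{16}$. The next lemma places no restriction on the number of elements.

▶ **Lemma 9.** *Let $U$ be a set of elements with a model, and let $v_1,\dots,v_M$ be light vectors of weight $C$. Assume that*

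*(i) $|(\varphi(U)-\sum_jv_j)_b|\le24L^4u_b$ for every $b$, and*

*(ii) for every $b$ we are given at least $u_bM/(8L^{12})$ switches in $U$ of value $w(b)$ and length at most $L^2$, and all these switches, over all $b$, are disjoint.*

*Then for any integers $r_1,\dots,r_k\ge g_*$ with $\sum_ir_i\le M-g_*$, one can find disjoint subsets of $U$ of weights exactly $r_1C,\dots,r_kC$ in polynomial time.*

**Proof.** We form three types of *units*. Each unit carries two vectors $f,\psi\in\mathbb Z^B$, and $\mathbf 1_b$ denotes a unit vector.

- A *loose element* $e$, which lies in none of the given switches, has $f=\varphi(e)$ and $\psi=0$.
- A *marker*, one for each $j$, has $f=-v_j$ and $\psi=0$.
- A switch $(P,P')$ for coordinate $b$ has $f=\varphi(P)-\varphi(P')-\mathbf 1_b$ and $\psi=2\varphi(P')+\mathbf 1_b$.

For a switch, $w(f)=0$ and $w(\psi)=w(P)+w(P')$. The sum of $f+\psi$ over all $N$ units is $\varphi(U)-\sum_jv_j$.

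Describe a unit by the numbers $f_b/u_b$ and $\psi_b/u_b$, by indicators of being a switch for $b$, and by an indicator of being a marker. This vector has at most $4L^2$ entries, each of absolute value at most $3L^2$. Order the units by Lemma 5. Then every prefix sum is within $\Delta=24L^4$ of its proportional value in each entry. Let $F(t)$ and $\Psi(t)$ be the sums of $f$ and $\psi$ over the first $t$ units.

Put $R_i=r_1+\dots+r_i$, and let $t_i$ be the position of the $R_i$-th marker. Then $|R_i-t_iM/N|\le\Delta$. Consecutive members of $0,t_1,\dots,t_k,N$ therefore differ by at least $(g_*-2\Delta)N/M\ge g_*N/(2M)$.

Let $\ell=\lfloor g_*N/(4M)\rfloor\ge g_*N/(8M)$. The *windows* $(t_i-\ell,t_i+\ell]$ are disjoint and lie in $(0,N]$. By (ii), the number of switches for $b$ in each window is at least
$$\frac{2\ell}N\cdot\frac{u_bM}{8L^{12}}-2\Delta\ \ge\ 256L^4u_b-2\Delta\ \ge\ 6\Delta u_b. \tag{1}$$

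Fix $i$ and define
$$y=F(t_i)+\tfrac12\bigl(\Psi(t_i-\ell)+\Psi(t_i+\ell)\bigr).$$
In coordinate $b$, this vector is within $2\Delta u_b$ of $\frac{t_i}N(F(N)+\Psi(N))$. By (i), $|y_b|\le3\Delta u_b$.

For every switch $z=(P_z,P'_z)$ in window $i$, with coordinate $b(z)$, we choose a bit $x_z$. Let $S_i$ consist of

- all loose elements up to position $t_i$,
- both sides of all switches up to position $t_i-\ell$, and
- for each switch $z$ in the window, the side $P_z$ if $x_z=1$ and the side $P'_z$ if $x_z=0$.

Consider the integer vector
$$y'=F(t_i)+\Psi(t_i-\ell)+\sum_z\bigl(\varphi(P'_z)+x_z\mathbf 1_{b(z)}\bigr)=y+\sum_z\bigl(x_z-\tfrac12\bigr)\mathbf 1_{b(z)}.$$
The first expression shows that $w(y')=w(S_i)-R_iC$.

If the window has $q$ switches for $b$, the second expression shows that their bits can give $y'_b$ any integer value in $[y_b-q/2,\,y_b+q/2]$. By (1), this interval contains $0$. We can thus make $y'=0$, and then $w(S_i)=R_iC$.

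Since the windows are disjoint, $S_1\subseteq\dots\subseteq S_k$. The set $S_1$ and the successive differences have the required weights. ◀

### 2.3 Rounding Fractional Packings

The rounding lemma handles two bin capacities at once, which is needed in Section 3.

▶ **Lemma 10.** *Consider $n$ items. For $\tau=1,2$, let $x^\tau$ be a fractional $C_\tau$-packing of value $m_\tau$ with at most $n$ nonzero variables. Assume that $x^1$ and $x^2$ together use at most $n_a$ items of each weight $a$. Put*
$$L=\lceil4\log(2n^2\max\{C_1,C_2\})\rceil,\qquad g_0=2Lg_*=O(L^{17}).$$
*A request of kind $\tau$ is an integer $r\ge g_0$. Suppose that, for each kind $\tau$ that occurs, its requests sum to at most $m_\tau-g_0$. Then one can find disjoint sets of items, one of weight exactly $rC_\tau$ for each request, in time polynomial in $n$, $C_1$ and $C_2$.*

**Proof.** Make $n$ copies of every item, and let the copies of an item form a group. From these copies fill $\lfloor nx^\tau_v\rfloor$ bins of kind $\tau$ with configuration $v$. This gives at least $n(m_\tau-1)$ bins of kind $\tau$, and some copies may stay unused.

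Apply Lemma 8 to each kind separately. In total there are at most $L$ levels and $L^3$ coordinates. If level $\lambda$ has $M_\lambda$ bins, put $\mu_\lambda=M_\lambda/n$. We discard the levels with $\mu_\lambda<g_*$.

*Making the teams disjoint.* Let coordinate $b$ of level $\lambda$ have $t_b$ teams of strength $s_b$. All elements of a group have the same weight. A team is therefore a switch of value $w(b)$ on at most $L$ original items, each of which has at least $s_b$ copies in level $\lambda$. In particular $s_b\le n$, so $t_b\ge\mu_\lambda/(2L^8)\ge L^4$.

Process the coordinates by increasing $t_b$. For each, select $\lfloor t_b/L^4\rfloor\ge t_b/(2L^4)$ teams that share no item with earlier selections. This is possible because earlier selections use at most $(L^3-1)\cdot L\cdot t_b/L^4$ items, and each item blocks at most one team of $b$.

*Choosing one copy of each item.* Every selected team forms a *block*, and every other item forms a block by itself. Number the copies of each item from $1$ to $n$. For an item in a selected team of $b$, let copies $1,\dots,s_b$ lie in the level of $b$.

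Each block will choose an index $j$ and keep the $j$-th copy of each of its items. A team of $b$ *survives* if it chooses $j\le s_b$. For every coordinate $b$, we record two numbers for such a choice: the sum of $\varphi_b$ over the kept copies in the level of $b$, and an indicator that the block is a surviving team of $b$. This gives a vector with at most $2L^3$ entries of absolute value at most $L$.

Start from the fractional choice in which every block takes every index with weight $1/n$. Pass to a vertex of the polytope of fractional choices with the same vector sum. At most $2L^3$ blocks are then fractional. Rounding them arbitrarily changes each entry of the sum by at most $4L^4$.

*Applying Lemma 9.* Let $U_\lambda$ be the set of items whose kept copy lies in level $\lambda$, with the model inherited from that copy. These sets are disjoint. For each coordinate $b$ of the level, the number of surviving teams is at least
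$$\frac{t_b}{2L^4}\cdot\frac{s_b}n-4L^4\ \ge\ \frac{u_b\mu_\lambda}{4L^{12}}-4L^4\ \ge\ \frac{u_b\mu_\lambda}{8L^{12}}.$$
Surviving teams are disjoint switches in $U_\lambda$, so (ii) holds for $M=\lfloor\mu_\lambda\rfloor$.

Let $\Phi$ be the sum of the $M_\lambda$ light vectors $\varphi(S)$ of the bins in the level. Then $\varphi(U_\lambda)$ is within $4L^4$ of $\Phi/n$ in every coordinate. Order these bin vectors by Lemma 5, after dividing coordinate $b$ by $u_b$, and let $v_1,\dots,v_M$ be the first $M$ of them.

In coordinate $b$, their sum is within $2L^2u_b$ of $(M/M_\lambda)\Phi_b$. This in turn is within $u_b$ of $\Phi_b/n$, since $|\Phi_b|\le u_bM_\lambda$. Hence (i) holds as well.

*Serving the requests.* Split each request into integer *chunks* in $[g_*,2g_*)$. Assign the chunks one by one to levels of their kind, keeping the total of level $\lambda$ at most $\lfloor\mu_\lambda\rfloor-g_*$.

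Suppose a chunk of kind $\tau$ fits nowhere. Then every level of that kind, including the discarded ones, already has total greater than $\mu_\lambda-3g_*$. The assigned chunks thus sum to at least $m_\tau-1-\frac32Lg_*>m_\tau-g_0$, a contradiction. Lemma 9 now realizes all chunks, and we unite the chunks of each request. ◀

**Proof of Theorem 3.** Add unit items until the total weight is $gkC$. There is then a fractional $C$-packing of value $gk$, and we compute one with at most $C$ nonzero variables. Set aside $\lfloor x_v\rfloor$ full bins of each configuration $v$.

The remaining items have weight $m'C$ for an integer $m'\le C$. There are at most $C^2$ of them, and they have a fractional $C$-packing of value $m'$. If $m'\le g$, put them into a single large bin.

Otherwise write $m'$ as a sum of $\lceil m'/g\rceil\le k$ integers between $\lfloor g/2\rfloor$ and $g$. Here $g_0=O(\log^{17}(2C))$ is at most $\lfloor g/2\rfloor$. Apply Lemma 10 with one capacity, requesting all summands but the last. The leftover items realize the last summand, and each of the resulting sets goes into its own large bin.

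In both cases, the free space in every large bin is a multiple of $C$. The bins set aside fill it exactly.

For the $\alpha$-copy problem, take $g=\alpha$ copies of the tasks, $k=m$ and $C=d$. If the total length exceeds $gmd$, or the padded LP has value below $gm$, then $I$ is infeasible. Otherwise the algorithm schedules the $g$-copied instance. ◀

## 3 Min-Sum k-Partitioning

In a graph the items are not given, and an arbitrary cheap partition may have pieces that cannot be grouped evenly. A linear program provides a distribution over cheap partitions whose pieces can be packed on average. We show that polylogarithmically many of these partitions suffice, and we take their common refinement.

### 3.1 Finding the Pieces

For a tree $T$ with leaf set $V$, let $c_T(S)$ be the minimum cost of an edge set of $T$ that separates $S$ from $V\setminus S$.

▶ **Theorem 11** ([12]). *In polynomial time one can compute a distribution over polynomially many trees $T$ with leaf set $V$, whose edge costs are costs of cuts in $G$, such that every $S\subseteq V$ satisfies $c(S)\le c_T(S)$ for all $T$ and $\mathbb E[c_T(S)]\le O(\log n)\,c(S)$.*

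▶ **Lemma 12.** *Suppose $G$ has an $(m,1)$-balanced partition, and let $C=w(V)/m$. In polynomial time one can compute an integer $h_0=O(\log^{16}n)$ and a partition of $V$ into sets of weight at most $C$, called atoms, such that*

*(a) the partition costs $O(\log^5n)\cdot\mathsf{OPT}(m,G)$, and*

*(b) for every integer $h\ge h_0$, the atoms have a fractional $hC$-packing of value at least $(m-\frac12)/h$.*

**Proof.** *The linear program.* Fix a tree $T$ from Theorem 11 and an integer budget $Z$. Deleting edges from $T$ partitions $V$ into *pieces*. Call a partition $X$ *admissible* if it arises by deleting edges of total cost at most $Z$ and all its pieces weigh at most $C$. Its cost in $G$ is at most $2Z$.

Let $n_a(X)$ be the number of pieces of weight $a$ in $X$. With $v$ ranging over the $C$-configurations, consider
$$\max\sum_vx_v\quad\text{s.t.}\quad\sum_vx_vv_a\le\sum_X\pi_Xn_a(X)\ \ (1\le a\le C),\quad\sum_X\pi_X=1,\quad x,\pi\ge0.$$

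Dual separation requires a knapsack computation and the maximization of $\sum_ap_an_a(X)$ over admissible $X$, for given prices $p_a$. The latter is a dynamic program on $T$. It merges the children of a node one at a time and stores the best value for each pair consisting of the cost spent and the weight still connected to that node. We can thus compute an optimal solution with at most $C+1$ nonzero variables in polynomial time.

Take the smallest $Z$ for which some tree gives value $m$. If $\{P_j\}_j$ is an optimal partition, some tree satisfies $\sum_jc_T(P_j)=O(\log n)\,\mathsf{OPT}(m,G)$. Deleting all the corresponding cuts gives a refinement of $\{P_j\}_j$, whose pieces fill $m$ bins exactly. Hence $Z=O(\log n)\,\mathsf{OPT}(m,G)$.

*Selecting few partitions.* Put $N=2(C+1)(m+1)$, and take $\lceil N\pi_X\rceil$ copies of each partition $X$. Let $N'$ be the total number of copies, so $N\le N'\le N+C+1$. From their pieces fill $\lfloor Nx_v\rfloor$ bins of each configuration $v$. The number of bins satisfies
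$$M_0\ \ge\ Nm-(C+1)\ \ge\ N'(m-\tfrac12). \tag{2}$$

The pieces in these bins are our elements, and each copy of a partition is a group. Apply Lemma 8 with $L=\lceil4\log(N'w(V))\rceil=O(\log n)$, and put $h_0=g_*$.

A *block* is either a single group or a team in the certificate of some coordinate. A group lies in at most $L^3$ teams. Give each team multiplicity $1/L^3$, and give each single group the multiplicity that brings the total over its blocks to $1$.

Associate with each block a vector that lists

- its number of groups,
- for each coordinate $b$, the sum of $\varphi_b$ over its elements in the level of $b$, and
- for each coordinate $b$, its strength if it is a team of $b$, and $0$ otherwise.

By Carathéodory's theorem for cones, we can compute new nonnegative rational multiplicities with the same vector sum, of which at most $2L^3+1$ are nonzero. The corresponding blocks involve at most $3L^4$ partitions. The atoms are the parts of their common refinement. This refinement costs at most $6L^4Z$, which proves (a).

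*Packing the atoms.* This step only proves existence. Let $K$ be an integer that clears all denominators, and take $K$ times the new multiplicity of fresh copies of each block. We obtain $KN'$ copies of selected partitions.

Consider a level $\lambda$ with $M_\lambda$ bins, and let $U$ be the set of its elements in this collection. Since the vector sum was preserved, $\varphi(U)$ equals the sum of $KM_\lambda$ light vectors of weight $C$, namely $K$ copies of each bin vector. For the same reason, the copies of the teams of $b$ supply at least $Ku_bM_\lambda/(2L^{11})$ switches of value $w(b)$ and length at most $L^2$. Switches from different copies of blocks are disjoint.

Lemma 9 therefore gives at least $KM_\lambda/h-2$ disjoint subsets of $U$ of weight $hC$. Over all levels we obtain at least $KM_0/h-L$ such sets.

Replace each piece by its atoms. Every set becomes an $hC$-configuration, and every atom is used at most $KN'$ times in total. Dividing by $KN'$ gives a fractional packing of value at least
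$$\frac{M_0}{hN'}-\frac L{KN'}.$$
Since $K$ can be arbitrarily large, (2) shows that the optimal value is at least $(m-\frac12)/h$. ◀

### 3.2 Assembling the Parts

**Proof of Theorems 1 and 2.** For Theorem 1, apply Lemma 12 with $m=gk$ and use the atoms as items. For Theorem 2, apply it with $m=k$ and use $g$ copies of every atom as items. In both cases the items have total weight $gkC$. For every $h\ge h_0$, they have a fractional $hC$-packing of value at least $g(k-\frac12)/h$.

Let $g_0=O(\log^{17}(gn))$ be the threshold of Lemma 10 for these items and the capacities $h_0C$ and $(h_0+1)C$. If $c_0$ is large enough, then $g\ge2g_0(2h_0+1)+h_0^2$. Every integer that is at least $h_0^2$ is a nonnegative integer combination of $h_0$ and $h_0+1$. We can therefore write
$$g=r_1h_0+r_2(h_0+1)\qquad\text{with integers }r_1,r_2\ge2g_0.$$

Compute optimal fractional packings for the two capacities, and scale them by $r_1h_0/g$ and $r_2(h_0+1)/g$. These factors sum to $1$, so the scaled packings together respect the numbers of items. Their values are at least $r_\tau(k-\frac12)\ge r_\tau(k-1)+g_0$ for $\tau=1,2$.

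Lemma 10 thus serves $k-1$ requests $r_1$ of the first kind and $k-1$ requests $r_2$ of the second kind. Pairing the resulting sets gives $k-1$ sets of weight $gC$, and the remaining items also weigh $gC$. Merging atoms does not increase the cost, so Theorem 1 follows.

For Theorem 2, each processor now holds copies of atoms of total weight $gC=g\,w(V)/k$. We distribute them over the rounds with the slot construction of Shmoys and Tardos [18].

Sort the copies on each processor by decreasing weight and cut the list into batches of $g$, the last of which may be smaller. Form the bipartite multigraph with one edge per copy, joining its atom to its batch. Every atom has degree $g$ and every batch has degree at most $g$. By Kőnig's theorem, the edges split into $g$ matchings, each of which covers every atom.

Each matching defines one round. A processor receives at most one atom from each of its batches. The atom from the first batch weighs at most $C$, and any other weighs at most the average of the preceding batch. The load in a round is therefore at most $2C$, and the cost is bounded by Lemma 12(a). ◀

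## 4 Hardness for Few Copies

The reduction has two steps. We first encode a formula by a linear system whose solutions with small denominators reveal a satisfying assignment. We then encode this system by task lengths.

▶ **Lemma 13.** *Given a 3-CNF formula on $M\ge2$ variables and an integer $g\ge2$, one can construct in time $M^{O(\log g)}$ a linear system with the following properties.*

*(a) Every equation states that the sum of at most three distinct variables is $1$, and every variable occurs in one, two or three equations.*

*(b) If the formula is satisfiable, the system has a $0/1$ solution.*

*(c) If the system has a nonnegative solution with common denominator at most $g$, the formula is satisfiable.*

**Proof.** We use the Sherali–Adams system [17] of order $r=\lfloor\log g\rfloor+3$. It has a variable $z_\sigma$ for each assignment $\sigma$ to at most $r$ Boolean variables, and the equations
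$$z_\emptyset=1,\qquad z_\sigma=z_{\sigma,x=0}+z_{\sigma,x=1}\quad(|\sigma|<r,\ x\text{ unassigned}),$$
together with $z_\sigma=0$ whenever $\sigma$ falsifies a clause. A satisfying assignment gives a $0/1$ solution.

Take a nonnegative solution with common denominator at most $g$, and start at $\sigma=\emptyset$. While some $x$ has two positive extensions, move to the smaller one. Each step at least halves $z_\sigma$, so we stop after at most $\log g$ steps. Every unassigned $x$ now has exactly one positive extension, and this defines a full assignment.

For any clause, $\sigma$ has a positive extension $\sigma'$ to the variables of that clause. Since $z_{\sigma,x=\sigma'(x)}\ge z_{\sigma'}>0$ for each newly assigned $x$, the extension agrees with the full assignment. Being positive, it does not falsify the clause. This proves (c).

To obtain (a), write $\bar z=1-z$, so that every equation says that at most three terms sum to $1$. Replace the $j$-th occurrence of $z$ or $\bar z$ by a fresh variable $z^j$ or $\bar z^j$. Add the equations $z^j+\bar z^j=1$ for every occurrence and $\bar z^j+z^{j+1}=1$ for consecutive occurrences. This preserves (b) and (c). ◀

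▶ **Lemma 14.** *Given a 3-CNF formula on $M\ge2$ variables and an integer $g\ge2$, one can construct in time $2^{O(g^3\log g\log M)}$ a PMS instance in unary, of total length $md$, with the following properties. If the formula is satisfiable, the instance is feasible. Otherwise its $g'$-copied instance is infeasible for every $g'\le g$.*

**Proof.** Take the system of Lemma 13 and put $q=6g+1$. For every equation create a cube $\{1,\dots,q\}^3$ of tasks, and assign the variables of the equation to distinct axes. Let $N$ be the number of these tasks.

For a variable $z$ and $1\le i\le q$, the *slab* $S_{z,i}$ consists of all tasks, in the cubes of equations containing $z$, whose coordinate on the axis of $z$ is $i$. A slab has at most $3q^2$ tasks. We identify sets and multisets of tasks with their incidence vectors.

*Task lengths.* Let $p$ be the smallest prime above $(N+1)^{q^3}$. We need a vector $\delta\in\mathbb F_p^N$ that is orthogonal to all slabs, but to no multiset of fewer than $q^3$ tasks that lies outside their $\mathbb F_p$-span.

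Let $b_0,b_1,\dots$ be a basis of the orthogonal complement of this span, and try $\delta=\sum_j\xi^jb_j$ for all $\xi\in\mathbb F_p$. For a multiset $y$ outside the span, $\langle y,\delta\rangle$ is a nonzero polynomial in $\xi$ of degree less than $N$. There are at most $(N+1)^{q^3-1}$ multisets to consider, so some $\xi$ works.

Give task $t$ length $p+\delta_t$, where $0\le\delta_t<p$. Let $d=6q^2p$, and let $m$ be the number of slabs. The length of every slab is a multiple of $p$ and at most $d$. A $0/1$ solution partitions the tasks into the slabs of the variables with value $1$.

If the total length is not a multiple of $p$, the formula is therefore unsatisfiable. We then output one task of length $g+1$ with $g+1$ machines and deadline $1$.

Otherwise add *fillers* of length $p$ until the total length is $md$. If the formula is satisfiable, we place each chosen slab on its own machine and complete all machines with fillers.

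*Soundness.* Suppose the $g'$-copied instance has a schedule, where $g'\le g$. Every machine has load exactly $g'd$. Its multiset $y$ of non-filler tasks has at most $6gq^2<q^3$ members and satisfies $\langle y,\delta\rangle\equiv0$. Hence
$$y\equiv\sum_{z,i}\zeta(z,i)\,S_{z,i}\pmod p$$
for some coefficients $\zeta(z,i)$. We claim that $y$ is a nonnegative integer combination of slabs.

For each variable $z$, fix a line parallel to its axis in one of its cubes. Let $f(z,i)$ be the $i$-th value of $y$ on this line minus the minimum value on the line. Then $0\le f(z,i)<q^3$ and $\min_if(z,i)=0$. Moreover, $f(z,\cdot)-\zeta(z,\cdot)$ is constant modulo $p$.

On each cube, the vector $y-\sum_{z,i}f(z,i)S_{z,i}$ is thus constant modulo $p$. Its entries lie in $(-3q^3,q^3)$ and $p>4q^3$, so it is constant over the integers. The constant is nonnegative, because all relevant values of $f$ vanish at some point of the cube. It is also nonpositive, because $y$ vanishes at some point of the cube. Hence it is zero, which proves the claim.

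Let $F(z)$ be the sum of $f(z,1)$ over all machines. The task $(1,1,1)$ of each cube is scheduled exactly $g'$ times, so $F/g'$ is a nonnegative solution of the system. By Lemma 13(c), the formula is satisfiable. ◀

**Proof of Theorem 4.** For constant $g\ge\max\{\alpha,2\}$, the reduction of Lemma 14 takes polynomial time. An algorithm for the $\alpha$-copy problem returns a schedule exactly when the formula is satisfiable.

For the second statement, take $g=\lceil M^{1/4}\rceil$. The instance has size $s\le2^{O(g^3\log^2g)}=2^{o(M)}$, and $(\log s)^{1/3-\varepsilon}\le g$ for large $M$. A polynomial-time algorithm would decide 3-SAT in time $2^{o(M)}$, contradicting ETH.

For graphs, let $G$ be the disjoint union of paths with unit weights and costs, with one path on $a$ vertices for each task of length $a$. Let $G'$ consist of $g$ disjoint copies of $G$. If the formula is satisfiable, then
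$$\mathsf{OPT}(m,G)=\mathsf{OPT}(gm,G')=0.$$
Take $k=m$. With any finite ratio, an algorithm as in Theorem 1 on $G'$, or as in Theorem 2 on $G$, must then return a solution of cost zero. Conversely, any such solution of cost zero schedules the $g$-copied instance, so it exists only if the formula is satisfiable. Both graphs have at most $gmd$ vertices, so the two choices of $g$ above apply unchanged. ◀
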